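# Online Optimal Control with Constraints and No Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online control of a known linear system with bounded disturbances, adversarial convex costs, and convex constraints that must hold at every stage. Existing $\tilde O(\sqrt T)$ regret bounds for general systems require a strictly safe linear policy. We introduce Online Gradient Descent with Virtual Disturbances (OGD-VD), which is safe under all admissible disturbances. Its policy regret is $O(\sqrt T)$, with no logarithmic factor, if *either* a strictly safe policy exists *or* the disturbances are i.i.d. and not concentrated on the boundary of the disturbance set. If both conditions fail, linear regret can be unavoidable. More precisely, we determine the minimax regret in terms of the horizon, the safety margin, and the law of the disturbances' distance to the boundary. The bounds match up to constants when costs may depend on past disturbances, and up to $O(\log^2T)$ when costs are fixed in advance.

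## 1 Introduction

A controller that adapts to changing objectives must respect physical limits while it adapts. We consider the linear system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\in\mathcal W=\{w\in\mathbb R^n:\|w\|_\infty\le\bar w\},\tag{1}$$

with actions $u_t\in\mathbb R^m$. A convex cost $c_t$ is revealed after $u_t$ is chosen. There are two goals: (i) to compete with the best safe linear policy in hindsight, and (ii) to satisfy the constraints under every disturbance sequence.

Li, Das, and Li (2021) achieved both goals with Online Gradient Descent with Buffer Zones (OGD-BZ). For $k_c$ affine constraints and i.i.d. disturbances, its regret is $\tilde O(n^3m^{1.5}k_c^{0.5}\sqrt T)$. Jiang, Hutchinson, and Alizadeh (2025) obtained $\tilde O(n^{1.5}m^{1.5}\sqrt T)$ for convex constraints and adversarial disturbances.

Both algorithms tighten the constraints to make room for policy updates. They therefore need a policy with a positive safety margin, and their bounds diverge as the margin vanishes. This matters even for $x_{t+1}=x_t+u_t+w_t$ with $|w_t|\le1$, $|u_t|\le1$, and $|x_t|\le2$. Every policy $u_t=-Kx_t$ with $K\in[1/2,1]$ is safe. However, $\sup|u_T|=1-(1-K)^T$, so the margin is exponentially small in $T$ and the known bounds are vacuous.

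*Q: Is a safety margin needed for low regret, and what determines the optimal regret when it is small or zero?*

**Our Contributions.** We show that a second resource can replace the margin. It is the *clearance* $r_t$, the relative distance from the realized disturbance to the boundary of $\mathcal W$. Let $\epsilon\ge0$ be the relative margin and $m_0=\min(m,n)$.

1. OGD-VD is always safe. If the disturbances are i.i.d. and $\mathbb P(r_0>0)>0$, its expected regret is $O(\sqrt T)$ even when $\epsilon=0$.
2. If $\epsilon>0$, its regret is $O(n^{5/4}\sqrt{m_0T/\epsilon})$ for every disturbance sequence. This removes the logarithms and lowers the dimension factors in the bounds above.
3. For i.i.d. disturbances and costs that may depend on past disturbances, the minimax expected regret has order
$$\min\Big\{T,\ \inf_{0<\ell\le1}\Big(\ell T+\frac1{\epsilon\ell+\mathbb E\min(r_0,\ell)}\Big)\Big\}.$$
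4. For costs fixed in advance, the minimax regret in the sense of Li, Das, and Li is $\min\{T,\sqrt{T/\epsilon},\sqrt T+1/\mathbb Er_0\}$, up to a factor $O(\log^2T)$.

**Related Work.**

*Constrained online control.* Liu, Yang, and Ying (2023) study adversarial and static constraints. Zhou and Tzoumas (2023) assume that a safe action is available at each stage regardless of the state. Asgari and Neely (2026) obtain $O(\sqrt T)$ regret without a margin for a scalar storage system, where clipping the action restores feasibility. Nonhoff, Al Torshan, and Müller (2026) combine online optimization with a reference governor to track steady states. Our line search resembles such a governor, but acts on policies.

*Unconstrained online control.* Agarwal et al. (2019) proved $\tilde O(\sqrt T)$ regret. Kumar, Dean, and Kleinberg (2023) removed the logarithms using weighted norms, an idea we borrow. Xu (2026) treats general policy classes and uses the fact that a change of reference enters the tracking error like a disturbance.

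*System level synthesis.* Our parameterization and its implementation through reconstructed disturbances come from Wang, Matni, and Doyle (2019). Chen and Anderson (2019) add constraints, and Ho and Doyle (2019) study stability under time-varying responses. Our addition is to pace learning so that the reconstructed disturbances remain admissible, and to show that this is optimal.

*Online convex optimization (OCO) with limited movement.* Our lower bound adapts the orthogonal adversaries of Chen et al. (2020) and Wang et al. (2021). Our algorithm for fixed costs couples successive exponential-weights distributions, in the spirit of Anava, Hazan, and Mannor (2015).

**Notations and Conventions.** We write $z_t=(x_t,u_t)$ and $y^+=\max(y,0)$, and set $1/0=\infty$. Disturbance sequences vanish at negative times. The notation $O(\cdot)$ hides factors that depend on $n,m,\kappa,\gamma,G,\bar w$, except that dimensions are not hidden when they are displayed. Throughout, $T\ge2$.

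## 2 Problem Formulation

The system (1) starts at $x_0=0$. The constraint is $z_t\in\mathcal Z$ for a closed convex set $\mathcal Z$. This includes the affine constraints $D_xx_t\le d_x$, $D_uu_t\le d_u$. The data $A,B,\bar w,\mathcal Z$ are known.

**Definition 1 (Safe controller).** A controller chooses $u_t$ from $x_0,\dots,x_t$, $c_0,\dots,c_{t-1}$, and possibly internal randomness. It is *safe* if $z_t\in\mathcal Z$ for $0\le t\le T$, for all disturbances in $\mathcal W$, all costs, and all outcomes of its randomness.

**Benchmark Policy and Policy Regret.** Fix $\kappa\ge1$ and $\gamma\in(0,1)$. A policy $u_t=-Kx_t$ is *$(\kappa,\gamma)$-strongly stable* if $A-BK=V^{-1}JV$ with $\|J\|_2\le1-\gamma$ and $\|V\|_2,\|V^{-1}\|_2,\|K\|_2\le\kappa$. Let $\mathcal K$ be the set of safe $(\kappa,\gamma)$-strongly stable policies, and let $z_t^K$ be the trajectory of $K$. Define

$$\mathrm{Reg}=\sum_{t=0}^Tc_t(z_t)-\inf_{K\in\mathcal K}\sum_{t=0}^Tc_t(z_t^K),\qquad
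\overline{\mathrm{Reg}}=\mathbb E\sum_{t=0}^Tc_t(z_t)-\inf_{K\in\mathcal K}\mathbb E\sum_{t=0}^Tc_t(z_t^K).$$

The second quantity is the regret of Li, Das, and Li. It satisfies $\overline{\mathrm{Reg}}\le\mathbb E\,\mathrm{Reg}$.

**Assumptions and Definitions.** Assumption 1 is used only where stated. The other two hold throughout.

**Assumption 1.** The disturbances $w_t\in\mathcal W$ are i.i.d.

**Assumption 2.** Each $c_t$ is convex and differentiable. For every $b>0$, if $\|x\|_2,\|u\|_2\le b$, then $\|\nabla_xc_t(x,u)\|_2,\|\nabla_uc_t(x,u)\|_2\le Gb$.

**Assumption 3.** For a given $\epsilon\in[0,1/4]$, some $K_*\in\mathcal K$ satisfies $z_t^{K_*}\in(1-\epsilon)\mathcal Z$ for all $t\le T$ and all disturbances in $\mathcal W$.

For $\epsilon=0$, Assumption 3 says only that the benchmark class is nonempty. For affine constraints, an $\epsilon_*$-strictly safe policy in the sense of Li, Das, and Li gives $\epsilon=\min\{1/4,\epsilon_*/\|(d_x,d_u)\|_\infty\}$. Note that $0=z_0^{K_*}\in\mathcal Z$.

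**Definition 2 (Clearance).** The clearance at stage $t$ is $r_t=\min\{1/2,\ 1-\|w_t\|_\infty/\bar w\}$.

## 3 Preliminaries

### 3.1 System Responses

Let $a=2\kappa^3$, $\lambda=1-\gamma$, and $1\le H\le T$. A *response* is a list $\Phi=(\Phi^{[s]})_{s=1}^H$, where $\Phi^{[s]}$ stacks a state block $X^{[s]}\in\mathbb R^{n\times n}$ over an action block $U^{[s]}\in\mathbb R^{m\times n}$. For a sequence $\omega$ in $\mathbb R^n$, define

$$z_t(\Phi,\omega)=\sum_{s=1}^H\Phi^{[s]}\omega_{t-s},\qquad \|\Phi\|^2=\frac{4n}\gamma\sum_{s=1}^H\lambda^{1-s}\|\Phi^{[s]}\|_F^2 .$$

Gradients and projections of responses refer to the inner product of this norm. Let $\mathcal F$ be the compact convex set of responses with

$$X^{[1]}=I,\quad X^{[s+1]}=AX^{[s]}+BU^{[s]},\quad \|\Phi^{[s]}\|_2\le a\lambda^{s-1}\quad(1\le s\le H),\qquad\|X^{[H+1]}\|_2\le a\lambda^H,$$

where the recursion defines $X^{[H+1]}$.

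For $K\in\mathcal K$, let $\Phi(K)$ have blocks $X^{[s]}=(A-BK)^{s-1}$ and $U^{[s]}=-KX^{[s]}$. Since $\|(A-BK)^s\|_2\le\kappa^2\lambda^s$, we have $\Phi(K)\in\mathcal F$.

Set

$$b=\frac{2a\sqrt n\,\bar w}\gamma,\qquad L=2Gb,\qquad G_f=L\bar w,\qquad D=4a\sqrt{nm_0/\gamma^3}.$$

**Lemma 1.** Let $\omega$ take values in $2\mathcal W$.

1. Every response satisfies $\|z_t(\Phi,\omega)\|_2\le\bar w\|\Phi\|$.
2. If $\|\Phi^{[s]}\|_2\le a\lambda^{s-1}$ for all $s$, then $\|z_t(\Phi,\omega)\|_2\le b$. Also $\|z_t^K\|_2\le b$ for $K\in\mathcal K$, and $\|\nabla c_t\|_2\le L$ on the ball of radius $b$.
3. The diameter of $\mathcal F$ is at most $D$.

The proof is in the Appendix.

### 3.2 Two Known Results

**Proposition 1 (Zinkevich 2003).** Let $f_t$ be convex, with gradients of norm at most $G_f$ on a closed convex set $\Omega$ of diameter at most $D$. The iterates $\Psi_{t+1}=\Pi_\Omega[\Psi_t-(\eta/G_f)\nabla f_t(\Psi_t)]$, started in $\Omega$, satisfy $\|\Psi_{t+1}-\Psi_t\|\le\eta$ and

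$$\sum_{t=1}^T\big(f_t(\Psi_t)-f_t(\Phi)\big)\le G_f\Big(\frac{D^2}{2\eta}+\frac{\eta T}2\Big)\qquad\text{for all }\Phi\in\Omega.$$

The next result is used only for Theorem 4.

**Proposition 2 (Khudiakova, Maas, and Pedrotti 2025).** Let $\mu=e^{-U}$ be a probability density on a Euclidean space, where $U-\|\cdot\|^2/2$ is convex and may take the value $+\infty$. Let $\mu'=e^{-V}\mu$ be a probability density, where $V$ is $\Lambda$-Lipschitz. Then $\mu$ and $\mu'$ have a coupling under which the two points are within distance $\Lambda$ almost surely.

## 4 Online Algorithm Design

The algorithm maintains a *virtual* disturbance history under which its current response would produce the current state. If that history is admissible and the response is safe, the constraints hold, whichever responses were used earlier.

**Step 1: Safe Responses.** Choose $\alpha\in[0,1]$ and put $\delta=\alpha\epsilon$. Let $H=\min\{T,\lceil\gamma^{-1}\log(4a\sqrt n/\delta)\rceil\}$, with $H=T$ if $\delta=0$. Thus

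$$H=T\qquad\text{or}\qquad 2a\sqrt n\,\lambda^H\le\delta/2.\tag{2}$$

The search space is the compact convex set

$$\Omega_\delta=\Big\{\Phi\in\mathcal F:\ \sum_{s=1}^H\Phi^{[s]}\omega_s\in\mathcal Z\ \text{ for all }\omega_1,\dots,\omega_H\in(1+\delta)\mathcal W\Big\}.$$

The choice $\delta=0$ is allowed and involves no tightening.

**Step 2: Virtual Disturbances.** We implement a sequence $\Phi_t\in\Omega_\delta$ by

$$u_t=\sum_{s=1}^HU_t^{[s]}\hat w_{t-s},\qquad \hat w_t=x_{t+1}-\sum_{s=2}^HX_{t+1}^{[s]}\hat w_{t+1-s}.\tag{3}$$

The response $\Phi_{t+1}$ is chosen after $x_{t+1}$ is observed. Since $X^{[1]}=I$ and $x_0=0$, we have the exact identity

$$z_t=z_t(\Phi_t,\hat w).\tag{4}$$

**Step 3: Conversion to OCO.** By (4), the stage cost is $f_t(\Phi_t)$, where $f_t(\Phi)=c_t(z_t(\Phi,\hat w))$ is convex. Running OGD on these functions produces *targets* $\Psi_t$.

**Step 4: Following the Target.** The implemented response moves toward the target as far as admissibility of $\hat w_t$ permits.

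> **Algorithm 1: OGD-VD**
>
> **Input:** $\alpha\in[0,1]$ and stepsize $\eta>0$. Choose $\Phi_0=\Psi_0\in\Omega_\delta$.
>
> For $t=0,\dots,T$:
>
> 1. Apply $u_t$ from (3). If $t=T$, stop. Otherwise observe $c_t$ and $x_{t+1}$.
> 2. Set $\Psi_{t+1}=\Pi_{\Omega_\delta}[\Psi_t-(\eta/G_f)\nabla f_t(\Psi_t)]$.
> 3. Set $\Phi_{t+1}=\Phi_t+\beta_t(\Psi_{t+1}-\Phi_t)$, where $\beta_t$ is the largest number in $[0,1]$ for which (3) gives $\hat w_t\in(1+\delta)\mathcal W$. Record this $\hat w_t$.

Since $\hat w_t$ is affine in $\beta_t$, line 3 is a ratio test. For affine constraints, the robust constraints in $\Omega_\delta$ are $L_1$-norm inequalities, and the projection is a semidefinite program of size polynomial in $n,m,k_c,H$. The memory $H$ is logarithmic in $1/\delta$ when $\delta>0$. When $\delta=0$, it equals $T$.

## 5 Theoretical Results

**Preparation.** The delay in following the target is controlled by the queue

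$$Q_0=0,\qquad Q_{t+1}=(Q_t+\eta-r_t-\delta/2)^+.$$

Under Assumption 1, let $\bar r=\mathbb Er_0$, $\varphi(\ell)=\mathbb E\min(r_0,\ell)$, and $\psi(\ell)=\epsilon\ell+\varphi(\ell)$. Define

$$R_T=\min\Big\{T,\inf_{0<\ell\le1}\Big(\ell T+\frac1{\psi(\ell)}\Big)\Big\},\qquad \bar R_T=\min\Big\{T,\ \sqrt{T/\epsilon},\ \sqrt T+\frac1{\bar r}\Big\}.$$

Since $\psi(\ell)\le2\ell$, we have $R_T\ge\sqrt T$. Finally, let $C=256\,G\bar w^2\kappa^9/\gamma^4$.

**Safety of OGD-VD.**

**Theorem 1 (Feasibility and Safety).** For all $\alpha\in[0,1]$ and $\eta>0$, the set $\Omega_\delta$ is nonempty, and OGD-VD is well defined and safe.

**Discussion.** Unlike for OGD-BZ, safety places no condition on the stepsize or the margin. It also holds if the disturbance law used for tuning is wrong.

**Policy Regret Bound for OGD-VD.**

**Theorem 2 (Regret Bound).** For every sequence of costs and disturbances, OGD-VD satisfies $\mathrm{Reg}\le CnT$ and

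$$\mathrm{Reg}\le C\sqrt n\Big(\frac{nm_0}\eta+\eta T+\sqrt n\,\alpha T+\sum_{t=1}^TQ_t\Big).$$

**Corollary 1.** With suitable $\alpha$ and $\eta$, OGD-VD has each of the following guarantees.

(a) If $\epsilon>0$, then $\mathrm{Reg}\le4Cn^{5/4}\sqrt{m_0T/\epsilon}$ for every disturbance sequence.

(b) Suppose Assumption 1 holds and $\mathbb P(r_0\ge\varrho)\ge\pi$ for some $\varrho,\pi>0$. Then, for every $\epsilon\ge0$ and every $T\ge4nm_0/(\pi\varrho^2)$,
$$\mathbb E\,\mathrm{Reg}\le8Cn\sqrt{m_0T/\pi}.$$

(c) Under Assumption 1, $\mathbb E\,\mathrm{Reg}\le5Cn^{3/2}m_0R_T$.

Part (b) applies to every law that gives positive mass to the interior of $\mathcal W$, and its bound does not depend on the constraint set. For a law with a density, one can take $\pi=1/2$.

**Optimality.**

**Theorem 3 (Lower Bound).** There are absolute constants $\kappa_0,G_0$ with the following property. For each $\epsilon\in[0,1/4]$, there is a system with $n=17$, $m=3$, $\bar w=1$, and separate affine state and action constraints, which satisfies Assumption 3 with $(\kappa,\gamma)=(\kappa_0,1/2)$. For each law on $[0,1/2]$, there are symmetric i.i.d. disturbances whose clearance has that law, such that for every $T$ and every safe controller:

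(a) some costs $c_t$, depending only on $w_0,\dots,w_{t-1}$, force $\mathbb E\,\mathrm{Reg}\ge R_T/3200$;

(b) some deterministic costs force $\overline{\mathrm{Reg}}\ge\bar R_T/9600$.

In both cases the costs satisfy Assumption 2 with $G=G_0$.

**Theorem 4 (Costs Fixed in Advance).** Suppose Assumption 1 holds with a known law. There is a safe randomized controller with $\overline{\mathrm{Reg}}=O(\bar R_T\log^2T)$ for every deterministic cost sequence.

**Discussion.** Fix the margin and the clearance law, and let $T$ grow. For both notions of regret, Corollary 1 and Theorem 3 give a dichotomy for the worst case over systems. The optimal regret is $\Theta(\sqrt T)$ if $\epsilon+\bar r>0$, and $\Theta(T)$ otherwise.

The two cost models differ when clearance is rare. Suppose $\epsilon=0$, and $r_0$ equals $1/2$ with probability $T^{-1/2}$ and zero otherwise. Then $R_T=\Theta(T^{3/4})$, whereas $\bar R_T=\Theta(\sqrt T)$.

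### 5.1 Proof of Theorem 1

The first lemma uses a convex-combination argument, as in Jiang, Hutchinson, and Alizadeh (2025).

**Lemma 2.** For every $K\in\mathcal K$, the response $\Phi^\circ=(1-\alpha)\Phi(K)+\alpha\Phi(K_*)$ belongs to $\Omega_\delta$.

*Proof.* By convexity, $\Phi^\circ\in\mathcal F$. For $\omega_s\in\mathcal W$, the sum $\sum_s\Phi(K)^{[s]}\omega_s$ equals $z_H^K$ under the disturbances $w_{H-s}=\omega_s$. The same holds for $K_*$. Since $H\le T$,

$$\sum_s\Phi^{\circ[s]}\omega_s\in(1-\alpha)\mathcal Z+\alpha(1-\epsilon)\mathcal Z=(1-\delta)\mathcal Z.$$

Scaling the $\omega_s$ by $1+\delta$ gives a point of $(1-\delta^2)\mathcal Z\subseteq\mathcal Z$. ∎

**Lemma 3.** Implement any sequence $\Phi_t\in\mathcal F$ by (3). If $t<T$ and $\hat w_k\in2\mathcal W$ for all $k<t$, then

$$\|\hat w_t-w_t\|_2\le\bar w\big(\|\Phi_{t+1}-\Phi_t\|+\delta/2\big).$$

In particular, $\|\Phi_{t+1}-\Phi_t\|\le r_t+\delta/2$ implies $\hat w_t\in(1+\delta)\mathcal W$.

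*Proof.* By (1), (4), and the recursion defining $\mathcal F$,

$$x_{t+1}=w_t+\sum_{s=2}^{H+1}X_t^{[s]}\hat w_{t+1-s}.$$

Substituting into (3) gives

$$\hat w_t-w_t=\sum_{s=2}^H\big(X_t^{[s]}-X_{t+1}^{[s]}\big)\hat w_{t+1-s}+X_t^{[H+1]}\hat w_{t-H}.$$

The sum has norm at most $\bar w\|\Phi_{t+1}-\Phi_t\|$ by Lemma 1. The last term vanishes if $H=T$. Otherwise, by (2), its norm is at most $2a\sqrt n\lambda^H\bar w\le\delta\bar w/2$. The final claim follows from $\|w_t\|_\infty\le(1-r_t)\bar w$. ∎

*Proof of Theorem 1.* Lemma 2 shows that $\Omega_\delta$ is nonempty. Suppose that $\Phi_t\in\Omega_\delta$ and $\hat w_k\in(1+\delta)\mathcal W\subseteq2\mathcal W$ for $k<t$. This holds at $t=0$. Then $z_t\in\mathcal Z$ by (4).

If $t<T$, Lemma 3 shows that $\beta=0$ is admissible in line 3. The admissible set is closed, so $\beta_t$ exists and $\hat w_t\in(1+\delta)\mathcal W$. Convexity gives $\Phi_{t+1}\in\Omega_\delta$, which completes the induction. ∎

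### 5.2 Proof of Theorem 2

**Lemma 4.** OGD-VD satisfies $\|\Psi_t-\Phi_t\|\le Q_t$ and $\sum_{t<T}\|\Phi_{t+1}-\Phi_t\|\le\eta T$.

*Proof.* By Lemma 1, $\|\nabla f_t\|\le G_f$ on $\mathcal F$, so Proposition 1 applies. Put $\Delta_t=\|\Psi_t-\Phi_t\|$ and $\Delta_t'=\|\Psi_{t+1}-\Phi_t\|\le\Delta_t+\eta$. By Lemma 3, every $\beta\in[0,1]$ with $\beta\Delta'_t\le r_t+\delta/2$ is admissible. Hence

$$\Delta_{t+1}=(1-\beta_t)\Delta_t'\le(\Delta_t+\eta-r_t-\delta/2)^+,$$

and $\Delta_t\le Q_t$ by induction. Also $\|\Phi_{t+1}-\Phi_t\|=\Delta_t'-\Delta_{t+1}\le\eta+\Delta_t-\Delta_{t+1}$. Summing and using $\Delta_0=0$ proves the second claim. ∎

Lemma 1 gives $\mathrm{Reg}\le2LbT\le CnT$. For the main bound, fix $K\in\mathcal K$ and take $\Phi^\circ$ from Lemma 2. Since $z_0=z_0^K=0$, the excess cost over $K$ equals

$$\underbrace{\sum_{t=1}^T\big(f_t(\Phi_t)-f_t(\Psi_t)\big)}_{\text{Part i}}+\underbrace{\sum_{t=1}^T\big(f_t(\Psi_t)-f_t(\Phi^\circ)\big)}_{\text{Part ii}}+\underbrace{\sum_{t=1}^T\big(f_t(\Phi^\circ)-c_t(z_t^K)\big)}_{\text{Part iii}}.$$

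**Bound on Part i.** By Lemma 4, Part i is at most $G_f\sum_tQ_t$.

**Bound on Part ii.** Proposition 1 holds for every realized sequence of functions, so the dependence of $f_t$ on earlier iterates is harmless. Part ii is at most $G_f(D^2/(2\eta)+\eta T/2)$.

**Bound on Part iii.** Write

$$z_t(\Phi^\circ,\hat w)-z_t^K=z_t(\Phi^\circ,\hat w-w)+\alpha\,z_t\big(\Phi(K_*)-\Phi(K),w\big)+\big(z_t(\Phi(K),w)-z_t^K\big).$$

We have $\sum_s\|\Phi^{\circ[s]}\|_2\le a/\gamma$. By Lemmas 3 and 4, the norms of the first term therefore sum to at most $(a/\gamma)\bar w(\eta+\delta/2)T$. The second term has norm at most $2\alpha a\sqrt n\bar w/\gamma$. The third vanishes if $H=T$, and otherwise has norm at most $a\lambda^H\sqrt n\bar w/\gamma\le\delta\bar w/(4\gamma)$. Since $\delta\le\alpha$,

$$\text{Part iii}\le G_f\frac a\gamma\big(\eta+3\sqrt n\,\alpha\big)T.$$

Adding the parts gives the bracket in Theorem 2, multiplied by at most $8G_fa^2/\gamma^3=C\sqrt n$. Taking the supremum over $K$ finishes the proof. ∎

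### 5.3 Proof of Corollary 1

We use the quadratic drift argument behind Kingman's bound for queues.

**Lemma 5.** Under Assumption 1, if $\ell\ge\delta$ and $\delta/2+\varphi(\ell)\ge2\eta$, then $\mathbb E\sum_{t=1}^TQ_t\le3\ell T$.

*Proof.* Let $S_t=\delta/2+\min(r_t,\ell)$. It is independent of $Q_t$, lies in $[0,3\ell/2]$, and has mean $\mu\ge2\eta$. Thus $\mathbb E(S_t-\eta)^2\le\mathbb ES_t^2\le3\ell\mu/2$. Since $Q_{t+1}\le(Q_t+\eta-S_t)^+$,

$$\mathbb EQ_{t+1}^2\le\mathbb EQ_t^2-\mu\,\mathbb EQ_t+3\ell\mu/2.$$

Sum over $0\le t\le T$ and divide by $\mu$. ∎

(a) Take $\alpha=\min\{1,n^{1/4}\sqrt{m_0/(\epsilon T)}\}$ and $\eta=\delta/2$, so that $Q_t=0$. If $\alpha<1$, Theorem 2 gives

$$\mathrm{Reg}\le2C\sqrt n\Big(\frac{nm_0}{\alpha\epsilon}+\sqrt n\,\alpha T\Big)=4Cn^{5/4}\sqrt{m_0T/\epsilon}.$$

If $\alpha=1$, the bound $CnT$ implies the claim.

(b) Take $\alpha=0$, $\eta=\sqrt{\pi nm_0/T}$, and $\ell=2\eta/\pi$. The condition on $T$ gives $\ell\le\varrho$, so $\varphi(\ell)\ge\pi\ell=2\eta$. By Lemma 5, the expected bracket in Theorem 2 is at most $(1+1+6)\sqrt{nm_0T/\pi}$.

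(c) For $\ell\in(0,1]$ with $\psi(\ell)>0$, take $\alpha=\ell$ and $\eta=\psi(\ell)/4\le\ell$. Lemma 5 applies, and

$$\mathbb E\,\mathrm{Reg}\le C\sqrt n\Big(\frac{4nm_0}{\psi(\ell)}+(4+\sqrt n)\ell T\Big).$$

Optimize over $\ell$ and combine with $\mathrm{Reg}\le CnT$. ∎

## 6 Supplementary Proofs

### 6.1 Proof of Theorem 3

We construct a system in which every safe controller obeys a speed limit like the one in Lemma 3.

**The system.** The action is $(y^1,y^2,v)$. The state consists of $p$ and two coordinates $q^\iota,e^\iota$ for each $\iota=(i,j,k)\in\{\pm1\}^2\times\{1,2\}$. The dynamics are

$$\begin{aligned}
p_{t+1}&=w_t^p,\\
q_{t+1}^\iota&=i(p_t+jy_t^k)+w_t^{q,\iota},\\
e_{t+1}^\iota&=q_t^\iota+p_t-jy_t^k-4\epsilon v_t+w_t^{e,\iota}.
\end{aligned}$$

The constraints are $|e^\iota|\le4$, $|y^k|\le1$, and $|v|\le2$. Under the linear policy $y=\theta p$, $v=\zeta p$,

$$e_{t+1}^\iota=i(1+j\theta^k)w_{t-2}^p+(1-j\theta^k-4\epsilon\zeta)w_{t-1}^p+w_{t-1}^{q,\iota}+w_t^{e,\iota}.$$

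Hence the policies with $\|\theta\|_2\le1$ and $\zeta=0$ are safe. Denote their trajectories by $z_t^\theta$. The policy with $\theta=0$ and $\zeta=1$ stays in $(1-\epsilon)\mathcal Z$.

All these policies have bounded gains. Their closed-loop matrices have bounded entries and are strictly block lower triangular in the order $(p,q,e)$. A fixed diagonal rescaling makes the norms of these matrices at most $1/2$. The policies are therefore $(\kappa_0,1/2)$-strongly stable for an absolute $\kappa_0$.

**The speed limit.** Let $w_t=\sigma_t(1-r_t)\mathbf 1$, where the $r_t$ have the given law, the $\sigma_t$ are uniform signs, and all are independent. Fix a safe controller and define $\theta_t=\sigma_{t-1}y_t\in\mathbb R^2$.

Let $2\le t<T$. Safety must hold for every possible $w_t\in\mathcal W$, so

$$|q_t^\iota+p_t-jy_t^k-4\epsilon v_t|\le3.$$

On the realized path, $q_t^\iota=i(p_{t-1}+jy_{t-1}^k)+p_t$. Choose $i=\sigma_{t-1}\sigma_{t-2}$ and multiply the expression inside the absolute value by $\sigma_{t-1}$. This gives

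$$3-r_{t-2}-2r_{t-1}+j(\theta_{t-1}^k-\theta_t^k)-4\epsilon\sigma_{t-1}v_t\le3.$$

As $j$ and $k$ are arbitrary,

$$\|\theta_t-\theta_{t-1}\|_2\le\sqrt2\,(r_{t-2}+2r_{t-1}+4\epsilon|v_t|).\tag{5}$$

**The costs.** Put $c_*=1/1600$, and choose $P\ge2$ with $7T(2^{1/P}-1)\le c_*/2$. Let $\chi(s)=s^2/2$ on $[0,1]$ and $\chi(s)=s-1/2$ for $s\ge1$. Set $c_0=c_T=0$. For $1\le t<T$ and unit vectors $g_t\in\mathbb R^2$ chosen below, set

$$c_t(x,u)=\chi\big(\|(\xi+v,\ \xi-v)\|_P\big),\qquad \xi=6p+g_t^\top y.$$

These costs are convex and differentiable. The inner seminorm has an absolute Lipschitz constant, and $\chi'(s)\le s$. Thus Assumption 2 holds with an absolute $G_0$.

On a safe trajectory, $\sigma_{t-1}\xi=6(1-r_{t-1})+g_t^\top\theta_t\ge1$. The controller's cost is at least $|\xi|+|v_t|-1/2$. The cost of $z_t^\theta$ is $2^{1/P}|\xi|-1/2$, with $|\xi|=(1-r_{t-1})(6+g_t^\top\theta)\le7$. Therefore

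$$\sum_{t=0}^T\big(c_t(z_t)-c_t(z_t^\theta)\big)\ge\sum_{t=1}^{T-1}\Big(|v_t|+g_t^\top\theta_t-(1-r_{t-1})g_t^\top\theta\Big)-\frac{c_*}2.\tag{6}$$

**The adversary.** We treat both parts together. Let $\mathcal G$ be the $\sigma$-field of the disturbances in part (a), and the trivial $\sigma$-field in part (b). Write $\tilde\theta_t,\tilde r_t,\tilde v_t$ for the conditional expectations of $\theta_t,r_t,|v_t|$ given $\mathcal G$. By Jensen's inequality, (5) also holds for these quantities.

In the rest of this proof, $\varphi$, $\psi$, and $R=R_T$ are computed from the law of $\tilde r_0$. Put $\ell=c_*R/T$. Since $R\le\ell T+1/\psi(\ell)$, we have $\psi(\ell)\le2/R$.

Divide the stages $1,\dots,T-1$ into blocks. Stage 1 opens a block. Stage $t$ opens a new block if $\|\tilde\theta_t-\tilde\theta_{t'}\|_2>\ell$, where $t'$ opened the current one. Let

$$S_t=\sum_{k=1}^t(1-\tilde r_{k-1})g_k.$$

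When $t$ opens a block, choose a unit vector $g_t\perp S_{t-1}$ with $g_t^\top\tilde\theta_t\ge0$, and keep it throughout the block. This recursion is well defined because $u_t$ depends only on earlier costs. In part (a), $g_t$ is a function of $w_0,\dots,w_{t-1}$. In part (b), it is deterministic.

By construction, $g_t^\top\tilde\theta_t\ge-\ell$ at every stage. Let $N$ be the number of blocks. Orthogonality, Cauchy–Schwarz, and $1-\tilde r_t\ge1/2$ give

$$\|S_{T-1}\|_2\ge\frac{T-1}{2\sqrt N}\ge\frac T{4\sqrt N}.$$

Take the $\mathcal G$-measurable comparator $\theta=-S_{T-1}/\|S_{T-1}\|_2$, and let $W=\mathbb E\sum_{t=1}^{T-1}|v_t|$. By (6) and Jensen's inequality, the regret in question is at least

$$W-\ell T+\frac T{4\sqrt{\mathbb EN}}-\frac{c_*}2.\tag{7}$$

**Counting blocks.** If $W\ge2\ell T$, then (7) is at least $c_*R/2$, because $R\ge1$. Suppose instead that $W<2\ell T$. From one opening to the next, the quantities $\min\{\ell,\|\tilde\theta_t-\tilde\theta_{t-1}\|_2\}$ sum to at least $\ell$. By (5) and the subadditivity and concavity of $\min(\ell,\cdot)$,

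$$\ell(\mathbb EN-1)\le\sqrt2\,\big(3T\varphi(\ell)+4\epsilon W\big)\le12T\psi(\ell)\le24T/R.$$

Since $R\le T$, it follows that $\mathbb EN\le25T^2/(c_*R^2)$. The third term of (7) is then at least $\sqrt{c_*}R/20=2c_*R$. So (7) is again at least $c_*R/2=R/3200$. This proves (a).

In part (b), $\psi(\ell')\le2\max\{\epsilon\ell',\min(\bar r,\ell')\}$ for every $\ell'$. Hence

$$R\ge\min\Big\{T,\ \sqrt{2T/\epsilon},\ \max\big(\sqrt{2T},1/(2\bar r)\big)\Big\}\ge\bar R_T/3,$$

which proves (b). ∎

### 6.2 Proof of Theorem 4

Theorem 2 and Corollary 1(a) give the bounds $O(T)$ and $O(\sqrt{T/\epsilon})$. It remains to attain $O((\sqrt T+1/\bar r)\log^2T)$, and we may assume $\bar r\ge1/T$. We use (3) with $\delta=0$ and $H=T$, but choose the responses differently.

**Reducing the dimension.** Let $P_h$ set the blocks $s>h$ of a response to zero. For $\Phi\in\mathcal F$, the decay bound gives $\|\Phi\|\le2na/\gamma$ and $\|\Phi-P_h\Phi\|\le2na\lambda^{h/2}/\gamma$. Choose $h\le T$ with $h=O(\log T)$ such that $\|\Phi-P_h\Phi\|\le1/(8T)$ on $\mathcal F$.

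The set $\mathcal M=P_h\Omega_0$ is compact and convex, with dimension $d=O(\log T)$ and diameter at most $D$. For $M\in\mathcal M$, let $\Phi(M)$ be its minimum-norm preimage in $\Omega_0$.

**Exponential weights.** Define the deterministic convex functions

$$F_t(M)=\frac{\mathbb E\,c_t(z_t(M,w))}{G_fD}.$$

On $\mathcal M$, they are 1-Lipschitz and have oscillation at most 1. Round $r_t$ down to a multiple $r_t'$ of $\bar r/2$. Then $r_t'$ takes finitely many values, and $\bar r':=\mathbb Er_t'\ge\bar r/2$. Put $\eta=\min\{T^{-1/2},\bar r'/8\}$, and let

$$\mu_t(dM)\propto\exp\Big(-\tfrac12\|M\|^2-\eta\sum_{k<t}F_k(M)\Big)\,dM\quad\text{on }\mathcal M,$$

where $dM$ is Lebesgue measure on the affine hull of $\mathcal M$.

The ratio $\rho_t=d\mu_{t+1}/d\mu_t$ lies in $[e^{-\eta},e^\eta]$. It satisfies $|\rho_t-1|\le2\eta$ and is $2\eta$-Lipschitz. For each possible rounded value $r$, define the probability measure

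$$\mu_t^r=\Big(1+\frac r{\bar r'}(\rho_t-1)\Big)\mu_t.$$

The factor in parentheses is at least $1/2$, so its logarithm is $(4\eta r/\bar r')$-Lipschitz on $\mathcal M$. The logarithm extends to the affine hull with the same constant. Proposition 2 therefore gives a transition kernel from $\mu_t$ to $\mu_t^r$ that moves points by at most $4\eta r/\bar r'\le r/2$. On the exceptional null set, let the kernel stay put.

Draw $M_0\sim\mu_0$. After observing $c_t$ and $w_t$, draw $M_{t+1}$ from $M_t$ using the kernel for $r=r_t'$. Implement $\Phi_t=\Phi(M_t)$.

**Safety.** If $r_t'=0$, then $\Phi_{t+1}=\Phi_t$. Otherwise $r_t\ge\bar r/2\ge1/(2T)$, so

$$\|\Phi_{t+1}-\Phi_t\|\le\|M_{t+1}-M_t\|+\frac1{4T}\le r_t.$$

By Lemma 3 and induction, $\hat w_t\in\mathcal W$ for every disturbance sequence. Safety follows from (4).

**Regret.** The variable $r_t'$ is independent of $M_t$, and averaging $\mu_t^r$ over its law gives $\mu_{t+1}$. Thus

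$$M_t\sim\mu_t,\qquad\mathbb E\|M_{t+1}-M_t\|\le4\eta.$$

Start from the total cost $\mathbb E\sum_tc_t(z_t(\Phi_t,\hat w))$ and make three replacements.

1. Replace $\hat w$ by $w$. By Lemma 3 and the decay bound on $\mathcal F$, this changes the total by $O(\eta T+1)$.
2. Replace $\Phi_t$ by $M_{(t-h)^+}$. By Lemma 1, this changes it by $O(\eta hT+1)$. Since $M_{(t-h)^+}$ is independent of $w_{t-h},\dots,w_{t-1}$, the result equals $G_fD\sum_t\mathbb EF_t(M_{(t-h)^+})$.
3. Replace $M_{(t-h)^+}$ by $M_t$ inside $F_t$. This changes it by $O(\eta hT)$.

Consequently,

$$\mathbb E\sum_tc_t(z_t)\le G_fD\sum_t\int F_t\,d\mu_t+O(\eta hT+1).$$

Hoeffding's lemma and telescoping give

$$\sum_t\int F_t\,d\mu_t\le-\frac1\eta\log\int e^{-\eta\sum_tF_t}\,d\mu_0+\frac{\eta(T+1)}8.$$

Fix $K\in\mathcal K$. By Lemma 2 with $\alpha=0$, the response $M^*=P_h\Phi(K)$ lies in $\mathcal M$. The set $(1-1/T)M^*+\mathcal M/T$ has $\mu_0$-measure at least $T^{-d}e^{-2n^2a^2/\gamma^2}$. On that set, $\sum_tF_t\le\sum_tF_t(M^*)+2$. Finally, $G_fD\sum_tF_t(M^*)\le\mathbb E\sum_tc_t(z_t^K)+O(1)$ by the choice of $h$. Combining these bounds,

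$$\overline{\mathrm{Reg}}=O\Big(\frac{1+d\log T}\eta+\eta hT\Big)=O\big((\sqrt T+1/\bar r)\log^2T\big).\qquad∎$$

## 7 Conclusion and Future Work

Safe online control with $O(\sqrt T)$ regret does not require a strictly safe policy. Occasional clearance in the realized disturbances is enough, and without either resource, sublinear regret is impossible in general. OGD-VD combines the two at the optimal rate.

Several questions remain: (i) whether the factor $\log^2T$ in Theorem 4 can be removed, (ii) whether that theorem's controller, for which we claim no efficient implementation, can be made efficient, (iii) whether logarithmic memory suffices when $\epsilon=0$, and (iv) what the optimal dependence on the dimensions and on $\kappa,\gamma$ is.

## Appendix: Proof of Lemma 1

We have $\|\omega_t\|_2\le2\sqrt n\bar w$ and $\sum_s\lambda^{s-1}\le1/\gamma$.

(1) By Cauchy–Schwarz,

$$\|z_t(\Phi,\omega)\|_2\le2\sqrt n\,\bar w\Big(\sum_s\lambda^{s-1}\Big)^{1/2}\Big(\sum_s\lambda^{1-s}\|\Phi^{[s]}\|_F^2\Big)^{1/2}\le\bar w\|\Phi\|.$$

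(2) Summing the decay bound gives $\|z_t(\Phi,\omega)\|_2\le2\sqrt n\bar wa/\gamma=b$. The same sum bounds $z_t^K$. Assumption 2 gives $\|\nabla c_t\|_2\le\sqrt2Gb\le L$ on the ball of radius $b$.

(3) Let $\Phi,\Phi'\in\mathcal F$. The recursion gives

$$X^{[s]}-X'^{[s]}=\sum_{j<s}A^{s-1-j}B\big(U^{[j]}-U'^{[j]}\big).$$

Thus $\Phi^{[s]}-\Phi'^{[s]}$ has rank at most $\min(n,sm)\le sm_0$. Its spectral norm is at most $2a\lambda^{s-1}$. Therefore

$$\|\Phi-\Phi'\|^2\le\frac{4n}\gamma\cdot4a^2m_0\sum_{s\ge1}s\lambda^{s-1}=\frac{16a^2nm_0}{\gamma^3}=D^2.\qquad∎$$
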